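\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\calC}{\mathcal{C}}

\title{A Short Hardness Proof for the Voter Replacement Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The voter replacement rule elects the candidates who can be turned into a
Condorcet winner by changing the fewest votes. Elkind, Faliszewski, and Slinko
proved that its winner problem is $\np$-hard. We give a short proof of this
theorem by a direct reduction from {\sc Independent Set}. The election has three
kinds of voters and only two candidates besides the edges of the graph, and its
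analysis comes down to one counting identity. A small change shows that the
problem is also $\conp$-hard. We further give a simpler example separating the
rule from Young's rule, and condensed proofs of the same authors' distance
rationalizations of Young's rule and Maximin.
\end{abstract}

\section{Introduction}\label{sec:intro}

A candidate who defeats each rival in a majority vote has, as Condorcet argued,
a strong claim to be elected. When there is no such candidate, one may ask who
comes nearest to being one. \citet{young} measured this by the number of voters
who would have to be left out. One could equally well count voters who would
have to be added, or voters who would have to change their minds. The theory of
distance rationalizability, surveyed by \citet{mn}, studies which voting rules
arise in this manner when nearness is measured by a metric.

\citet{efs} examined all three measures and proved four
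theorems.\footnote{All our comparisons refer to the 2010 arXiv version of their
paper.} The first two say that Young's rule and Maximin are rationalized by
metrics based on deleting and adding voters. The third says that changing votes,
which corresponds to the Hamming distance, gives a rule different from Young's;
they named it the \emph{voter replacement rule}. The fourth, which has the most
involved proof and is our main concern, says that it is $\np$-hard to decide
whether a given candidate wins under this rule.

Their hardness proof starts from {\sc Vertex Cover}. Edges become candidates,
vertices become voters, and a distinguished candidate $p$ competes with a
benchmark candidate $z$ whose score is known. Additional voters adjust the
majority threshold. Three guard candidates, and four ways of ranking $p$ among
them, then ensure that $p$ cannot profit from changing the additional votes.
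Finally, two separate cyclic constructions keep the guards and the edges from
winning, and the second of these has to be reconciled with the encoding of the
graph.

The main goal of this paper is to show that the guards and both cyclic
constructions can be dispensed with (Theorem~\ref{thm:hard}). We keep from
\citet{efs} the edge candidates, the vertex voters, and the benchmark $z$. What
is new is that a vertex voter ranks her incident edges \emph{below} $p$ and all
other edges above $p$. The additional voters can then rank $p$ first, so there
is nothing to guard. Moreover, $z$ alone defeats all the edges by a wide margin,
so the order among the edges is irrelevant. Our second goal is to give short
proofs of the other three theorems. The separating example is new, and has
$13$ voters instead of $29$. For the two rationalizations we only condense the
original arguments.

Several other results are close to ours. \citet{fhh} considered the voter
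replacement rule as a variant of Dodgson's rule and showed that it is tractable
for a fixed number of candidates. Computing the score of one candidate is
essentially the lobbying problem, whose hardness was shown by \citet{cfrs}; see
also \citet{bred}. \citet[Theorem~B.2]{hmsv} show, by a reduction from a
restricted exact cover problem, that it is $\np$-complete to decide whether $k$
replacements can create some Condorcet winner. These hardness results concern
the value of a score, whereas the winner problem asks whose score is least. For
Young's rule, \citet{rsv} proved that the winner problem is
$\Theta_2^p$-complete. Their argument, like ours, begins with independent sets;
it passes through set packing and eliminates auxiliary candidates by means of
cyclically ordered copies. None of these results is used below. We rely only on
the $\np$-hardness of {\sc Independent Set}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the
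four theorems in the order listed above; each proof can be read without the
others. Section~\ref{sec:concl} mentions a question that we do not settle, and
the appendix records our complexity conventions.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} $E$ consists of a finite set $C$ of candidates and a finite
set of voters, each of whom has a strict total order $\succ$ on $C$. We write
$N(c,c')$ for the number of voters who prefer $c$ to $c'$. If there are $n$
voters, then $c$ is the \emph{Condorcet winner} when $N(c,c')>n/2$ for all
$c'\ne c$. The class of elections that have at least one voter and a Condorcet
winner is denoted by $\calC$. When speaking of winners we assume that $|C|\ge2$
and $n\ge1$; otherwise all the rules below elect every candidate.

The \emph{replacement score} $s_r(c)$ is the least number of voters whose orders
must be changed for $c$ to become the Condorcet winner. The \emph{deletion
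score} $s_d(c)$ is the least number of voters whose removal has this effect, or
$+\infty$ if no removal does. The \emph{voter replacement rule} elects the
candidates who minimize $s_r$, \emph{Young's rule} elects those who minimize
$s_d$, and \emph{Maximin} elects those who maximize $\min_{c'\ne c}N(c,c')$.

With $2h-1$ voters, a majority means at least $h$ votes. Since one replacement
raises $N(c,c')$ by at most one, in such an election
\begin{equation}\label{eq:lower}
  s_r(c)\ \ge\ h-N(c,c')\qquad\text{for all } c'\ne c.
\end{equation}

\begin{definition}
Let $d$ be a metric on the elections over $C$. The \emph{$(\calC,d)$-score} of
$c$ in $E$ is the distance from $E$ to the set of elections in $\calC$ whose
Condorcet winner is $c$. A rule is \emph{$(\calC,d)$-rationalizable} if it
always elects exactly the candidates of least $(\calC,d)$-score.
\end{definition}

Thus the voter replacement rule is, by its definition, rationalized by the
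Hamming distance. To describe the two other distances of \citet{efs}, we
identify an election over $C$ with its set of \emph{ballots}, a ballot being a
voter together with her order. The \emph{insertion distance} $d_i(E,E')$ is the
size of the symmetric difference of $E$ and $E'$.\footnote{\citet{efs} instead
put $d_i(E,E')=+\infty$ if some voter has different orders in $E$ and $E'$. That
convention violates the triangle inequality, since the voter can be deleted and
then reinserted. In all other cases the definitions agree, and the proof of
Theorem~\ref{thm:maximin} gives the same scores for both.} The \emph{deletion
distance} $d_d$ is the shortest-path metric of the undirected graph that joins
$E$ and $E'$, whenever $E'$ is a proper subset of $E$, by an edge of length
\[
  2-\frac{1}{|E\setminus E'|+|E|^2+1}.
\]

\section{Main Results}\label{sec:main}

We start with the two rationalizations. For Young's rule, the point is that the
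elections nearest to $E$ are its subsets, in order of decreasing size.

\begin{theorem}[\citealp{efs}]\label{thm:young}
The metric $d_d$ and the class $\calC$ rationalize Young's rule.
\end{theorem}
\begin{proof}
All edge lengths lie in $[1,2)$. Hence each edge is a shortest path, and
distinct nonadjacent elections are at distance at least $2$.

Let $E$ have $n$ voters. Put $f(0)=0$ and $f(j)=2-1/(j+n^2+1)$ for $j\ge1$, so
that $f$ is strictly increasing. Deleting $j$ voters from $E$ leads to an
election at distance $f(j)$. Every election not contained in $E$ is farther than
$f(n)$: either it is not adjacent to $E$, or it has at least $n+1$ voters, and
$(n+1)^2>n+n^2$. So the $(\calC,d_d)$-score of $c$ is $f(s_d(c))<f(n)$ if
$s_d(c)$ is finite, and is at least $f(n)$ otherwise. The top choice of any
voter has a finite deletion score, so the two scores have the same minimizers.
\end{proof}

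For Maximin, it suffices to follow a candidate's worst pairwise margin.

\begin{theorem}[\citealp{efs}]\label{thm:maximin}
The metric $d_i$ and the class $\calC$ rationalize Maximin.
\end{theorem}
\begin{proof}
Let $\mu(c)=\min_{c'\ne c}(N(c,c')-N(c',c))$. Maximin elects the maximizers of
$\mu$, and $c$ is the Condorcet winner exactly when $\mu(c)\ge1$. Adding or
deleting a ballot raises $\mu(c)$ by at most one, and adding a new voter who
ranks $c$ first raises it by exactly one. So the $(\calC,d_i)$-score of $c$ is
$\max\{0,1-\mu(c)\}$. As at most one candidate has $\mu(c)\ge1$, the minimizers
of this score are the maximizers of $\mu$.
\end{proof}

Next we separate replacement from deletion. A candidate whom every voter places
between the same two rivals can never beat both, whichever voters are deleted.
Yet a single replacement may make her the Condorcet winner.

\begin{theorem}[\citealp{efs}]\label{thm:separation}
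In some election, the voter replacement rule and Young's rule each have a unique
winner, and these winners differ.
\end{theorem}
\begin{proof}
Take the following $13$ votes, of which $7$ form a majority:
\[
\begin{array}{ll@{\qquad\qquad}ll}
4\text{ voters:} & b\succ a\succ w\succ c, & 2\text{ voters:} & w\succ b\succ a\succ c,\\
4\text{ voters:} & c\succ a\succ w\succ b, & 3\text{ voters:} & w\succ c\succ a\succ b.
\end{array}
\]
We have $N(a,b)=7$, $N(a,w)=8$, and $N(a,c)=6$, so one replacement makes $a$ the
Condorcet winner. Since $N(b,w)=N(c,w)=4$ and $N(w,a)=5$, all other candidates
need at least two by~\eqref{eq:lower}. Thus $a$ alone wins under the voter
replacement rule.

Every voter ranks $a$ between $b$ and $c$, so $s_d(a)=+\infty$. Neither $b$ nor
$c$ beats $w$ in any group of more than $7$ voters. On the other hand, $w$ is
the Condorcet winner in any group of $9$ that includes the five voters who rank
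$w$ first. Thus $w$ alone wins under Young's rule.
\end{proof}

We come to the hardness theorem. In the election below, $p$ is $k-1$ votes short
of beating each edge of a graph, and can afford $k$ replacements. Replacing the
voter of a vertex helps $p$ against all edges except those at that vertex. So
$p$ needs $k$ vertices that do not include both ends of any edge.

\begin{theorem}[\citealp{efs}]\label{thm:hard}
Deciding whether a given candidate is among the voter replacement winners of a
given election is $\np$-hard.
\end{theorem}
\begin{proof}
We reduce from {\sc Independent Set}. Let $\Gamma=(X,Y)$ be a graph, whose edges
we regard as two-element subsets of $X$, and let $2\le k\le|X|$. Add $4k$
vertices, each adjacent to all other vertices. They lie in no independent set of
size $k$, so the answer is unchanged. Keeping the notation $(X,Y)$ for the
enlarged graph, put $h=|X|-k\ge4k$.

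The candidates are $p$, $z$, and the edges in $Y$. There is one voter for each
of the $h+k$ vertices, and there are $h-k-1$ extra voters. Writing $Y_x$ for the
set of edges that contain $x$, we let them vote as follows:
\[
\begin{array}{lll}
\text{(A)} & h-k\text{ of the vertices }x:   & z\succ Y\setminus Y_x\succ p\succ Y_x,\\[2pt]
\text{(B)} & \text{the other }2k\text{ vertices }x: & Y\setminus Y_x\succ p\succ Y_x\succ z,\\[2pt]
\text{(C)} & \text{the }h-k-1\text{ extra voters}: & p\succ z\succ Y.
\end{array}
\]
The division of the vertices and the order within each displayed set are
arbitrary. This election can be built in polynomial time. It has $2h-1$ voters,
so a majority is $h$ votes.

The $h-k$ voters in (A) rank $z$ first, and nobody else prefers $z$ to $p$.
Hence $s_r(z)=k$. For each edge $y$ we have $N(y,z)=2k$, so
$s_r(y)\ge h-2k\ge k$ by~\eqref{eq:lower}. Therefore $p$ is a winner if and only
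if $s_r(p)\le k$.

For a set $S$ of exactly $k$ vertices, let $E_S$ be the election obtained by
moving $p$ to the top of their votes. Then $s_r(p)\le k$ if and only if $p$ is
the Condorcet winner of some $E_S$. Indeed, given a successful replacement of at
most $k$ voters, choose $S$ to contain all the replaced vertex voters. Every
replaced voter, whether a vertex or an extra voter, ranks $p$ first in $E_S$, so
in $E_S$ candidate $p$ does at least as well against every rival.

In $E_S$, the $h+k-1\ge h$ voters in (B) and (C) prefer $p$ to $z$. The voters
who prefer $p$ to an edge $y$ are the extra voters, the vertices in $S$, and the
two ends of $y$. Thus in $E_S$
\[
  N(p,y)=(h-k-1)+|S\cup y|,
\]
which is at least $h$ if and only if $y\not\subseteq S$. So $p$ is the Condorcet
winner of $E_S$ exactly when $S$ is independent. Consequently, $p$ is a voter
replacement winner exactly when $\Gamma$ has an independent set of size $k$.
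\end{proof}

The analysis of $p$ did not depend on the exact score of $z$. Raising that score
by one gives two further results.

\begin{corollary}\label{cor:conp}
Under the voter replacement rule, deciding whether a given candidate is the
unique winner is $\np$-hard, and deciding whether she is a winner is
$\conp$-hard.
\end{corollary}
\begin{proof}
In the construction above, move one vertex from (A) to (B). Now $s_r(z)=k+1$,
and each edge $y$ has $s_r(y)\ge h-2k-1\ge2k-1\ge k+1$. Candidate $p$ gains a
vote against $z$, and her contests with the edges are unaffected. So it remains
true that $s_r(p)\le k$ if and only if $\Gamma$ has an independent set of size
$k$. If there is such a set, then $p$ is the unique winner. If there is none,
then $z$ is a winner. Asking whether $p$ is the unique winner, or whether $z$ is
a winner, gives the two reductions.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

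The hardness of the voter replacement rule is already visible in a slightly
perturbed Condorcet paradox. If one disregards the exceptional sets $Y_x$, the
three kinds of votes in Theorem~\ref{thm:hard} are the three cyclic shifts of
$z\succ Y\succ p$. The three arcs of this majority cycle do all the work: $p$
fixes the score of $z$, then $z$ keeps the edges out of contention, and the
edges make the score of $p$ hard to compute.

\citet{efs} suggested that the winner problem is $\Theta_2^p$-complete, as it is
for Young's rule. Theorem~\ref{thm:hard} and Corollary~\ref{cor:conp} support
this, since they place the problem outside $\np\cup\conp$ unless $\np=\conp$.
However, our reduction tests the independence number against a single threshold,
and it does not establish $\Theta_2^p$-hardness. It would be interesting to know
whether an equally small construction can compare the independence numbers of
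two graphs.

\appendix
\section{Computational Complexity Preliminaries}

Hardness always refers to polynomial-time many-one reductions, and an election
is encoded by listing the order of every voter. The class $\conp$ consists of
the complements of problems in $\np$. The class $\Theta_2^p$ consists of the
problems solvable in polynomial time with one round of parallel queries to an
$\np$ oracle.

\begin{definition}
In {\sc Independent Set} we are given a simple graph $\Gamma=(X,Y)$ and an
integer $k$, and must decide whether there are $k$ pairwise nonadjacent
vertices.
\end{definition}

This problem is $\np$-complete \citep{gj}. It remains so under the restriction
$2\le k\le|X|$ used in Theorem~\ref{thm:hard}, because all other instances are
trivial.

\end{document}
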